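\documentclass[11pt]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage{hyperref}
\allowdisplaybreaks
\newtheorem{thrm}{Theorem}[section]
\newtheorem{prpstn}[thrm]{Proposition}
\newtheorem{lmm}[thrm]{Lemma}
\newtheorem{crllr}[thrm]{Corollary}
\theoremstyle{definition}
\newtheorem{dfntn}[thrm]{Definition}
\newtheorem{rmrk}[thrm]{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\E}{\mathcal{E}}
\newcommand{\dd}{\,\mathrm{d}}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}

\begin{document}

\title[Completeness of complex backstepping]{Every stabilizing linear feedback with an $H^1$ gain for an ODE-parabolic cascade is a complex backstepping controller}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Backstepping, followed by a generalized Lyapunov (truncation) argument, yields input-to-state stability (ISS) in the sup-norm for an ODE driven through a 1-D parabolic equation with Dirichlet and Robin boundary disturbances. This paper proves the converse. The plant is linear and time-invariant, the PDE is scalar, the ODE is controllable, and the feedback is any time-invariant linear state feedback with a gain in $H^1$. If all closed-loop eigenvalues have real part less than $-\sigma\le 0$, then the feedback is exactly the backstepping controller of a Volterra transformation onto a stable ODE driven by a local reaction-diffusion equation. A weighted truncation functional for this target proves ISS with a decay rate greater than $\sigma$. The target has its own Robin coefficient and may be complex-valued, although the plant and the feedback are real. We also determine which feedbacks have real targets, and show that these miss an open set of stabilizing gains. The main step is an inverse spectral theorem: an eventually real sequence with Sturm--Liouville asymptotics, lying in the half-plane $\re\mu>\sigma$, is the spectrum, with multiplicities, of a Schr\"odinger operator whose real part is greater than $\sigma$.
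\end{abstract}

\maketitle
\tableofcontents

\section{Introduction}

The backstepping method stabilizes a parabolic equation by mapping it, through a Volterra transformation, onto a target system whose stability is evident \cite{SK}. It was extended to ODEs with diffusive actuators in \cite{Krstic,TangXie}. A suitable target also obeys a maximum principle. This matters for input-to-state stability (ISS), because Dirichlet boundary disturbances are hard to treat with quadratic Lyapunov functionals \cite{KK} and easy to treat with the generalized Lyapunov functionals of Zheng and Zhu \cite{ZZ,ZZtutorial}, which are built from truncations.

Bi, Zheng, and Zhu \cite{BZZ} combined the two tools. They mapped an ODE-parabolic cascade with four disturbances onto
\begin{align*}
\dot X&=(A+BK)X+Bw(0,t)+D, & w_t&=w_{zz}-\lambda_0(z)w+\psi,\\
w_z(0,t)&=qw(0,t)+d_0, & w(1,t)&=d_1,
\end{align*}
with $A+BK$ Hurwitz, $q>0$, and $\lambda_0>0$, and deduced ISS in the sup-norm. A time-varying version, in the $L^2$-norm, is given in \cite{BZZZ}. In \cite{BZZ} the coefficient $\lambda_0$ is a free function of $z$. The design parameters, a vector and a function, therefore have the same size as a general linear state feedback. This suggests asking how much is lost by using the method:
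\begin{quote}
Which stabilizing feedbacks are backstepping controllers, and for which of them can ISS be proved by truncation?
\end{quote}

The results known to us start from a target and construct a feedback. This is so for Volterra transformations, including the complex ones used for complex plants in \cite{ASK}, for Fredholm transformations \cite{CL,GHXZ}, and for spectrum assignment \cite{XS}. On the Lyapunov side, Bachmann and Mironchenko \cite{BM} recently proved a general converse ISS Lyapunov theorem, in which the functional is defined through suprema over trajectories. They point out that only direct results are available for generalized Lyapunov functionals. In finite dimensions, a model for the answer is the Schwarz form \cite{Schwarz}, which realizes every real Hurwitz polynomial by a dissipative tridiagonal matrix.

There is an evident obstruction for PDEs. A real target equation has a real and simple spectrum, whereas a stabilizing feedback may create weakly damped oscillations and Jordan blocks. Complex potentials can have nonreal and multiple eigenvalues \cite{Tkachenko}. However, a truncation functional sees only the real part of the potential, and a stable spectrum does not imply that this real part is stable. We show that the potential can always be chosen so that it is.

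For a linear time-invariant plant with a scalar PDE and a controllable ODE of dimension $N$, and for linear state feedbacks with gains in $H^1$, the contributions are as follows.
\begin{enumerate}
\item[(i)] Every stabilizing feedback is exactly the backstepping controller of a target of the above form, with complex $K$ and $\lambda_0$ and a new real Robin coefficient, to which a weighted truncation functional applies. The decay rate so certified can be taken arbitrarily close to the true one (Theorem~\ref{main}). This includes finite-mode pole shifting \cite{Triggiani} and a class of dynamic output feedbacks (Corollary~\ref{dynamic}).
\item[(ii)] A real target exists if and only if the closed-loop spectrum becomes real and simple after $N$ eigenvalues, closed under conjugation, are removed. Real targets thus miss an open set of stabilizing gains (Theorem~\ref{real}).
\item[(iii)] We solve an inverse spectral problem under a lower bound on the real part of the operator, allowing finitely many nonreal or multiple eigenvalues (Theorem~\ref{inverse}).
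\end{enumerate}

Our tools are transformation operators \cite{Marchenko}, the self-adjoint inverse spectral theorem in the form of \cite{KC}, and double commutation \cite{GT}. The matrix form of double commutation, and the fact that adding an eigenvalue weakens a Bessel singularity, are known \cite{AHM,KST}. The new point is the control of the real part. Each eigenvalue is inserted in its own thin layer at $z=0$, where a suitable complex solution has almost constant phase, so that its modulus is almost a supersolution.

Section~\ref{problem} formulates the problem. Section~\ref{design} constructs the backstepping controllers, and Section~\ref{wp} treats well-posedness. The inverse spectral theorem is proved in Section~\ref{construction} and the main results in Section~\ref{stability}. Section~\ref{example} gives an example, and Section~\ref{conclusion} concludes.

\medskip
\noindent\textbf{Notation.} The spaces $L^2$, $H^1$, and $H^2$ consist of complex functions on $(0,1)$ unless stated otherwise. We write $Q_T:=(0,1)\times(0,T)$, $a_+:=\max\{a,0\}$, and $\|\cdot\|_\infty$ for the sup-norm on $(0,1)$. The superscript $\top$ denotes transposition without conjugation, and $(\log\tau)''$ means $(\tau'/\tau)'$. The letter $C$ denotes positive constants that may change from line to line.

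\section{Problem Formulation}\label{problem}

We consider the cascade
\begin{subequations}\label{plant}
\begin{align}
\dot X(t)&=AX(t)+Bu(0,t)+D(t),\\
u_t(z,t)&=(\mathcal Au)(z,t)+f(z,t),\label{plant-b}\\
u_z(0,t)&=qu(0,t)+d_0(t),\label{plant-c}\\
u(1,t)&=U(t)+d_1(t),
\end{align}
\end{subequations}
for $z\in(0,1)$ and $t>0$, where
\[
(\mathcal Au)(z):=u''(z)+b(z)u(z)+c(z)u(0)+\int_0^zF(z,y)u(y)\dd y .
\]
The functions $b,c,F$ are real, bounded, and measurable, $q\in\R$, and the pair $(A,B)\in\R^{N\times N}\times\R^{N}$ is controllable. The case $N=0$, with no ODE, is allowed. The plant of \cite{BZZ} has $F=0$ and $q>0$. The disturbances $D,f$ are continuous and $d_0,d_1$ are of class $C^1$, up to the boundary. The control is
\begin{align}\label{feedback}
U(t)=\int_0^1\kappa(y)u(y,t)\dd y+LX(t),\qquad \kappa\in H^1((0,1);\R),\quad L\in\R^{1\times N}.
\end{align}
A \emph{solution} satisfies the equations almost everywhere and has $X\in H^1(0,T)$ and $u\in L^2(0,T;H^2)\cap H^1(0,T;L^2)$ for all $T>0$. In particular, $u$ is continuous on $\overline Q_T$.

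\begin{dfntn}
The closed loop \eqref{plant}, \eqref{feedback} is \emph{ISS in the sup-norm with rate $\zeta>0$} if there is $C$ such that all solutions satisfy, for all $T>0$,
\begin{align}\label{iss}
|X(T)|+\|u(\cdot,T)\|_\infty\le Ce^{-\zeta T}\big(|X(0)|+\|u(\cdot,0)\|_\infty\big)+C\mathcal D_T,
\end{align}
where $\mathcal D_T:=\sup_{(0,T)}|D|+\sup_{Q_T}|f|+\sup_{(0,T)}|d_0|+\sup_{(0,T)}|d_1|$.
\end{dfntn}

For $s\in\CC$, let $e(\cdot,s)$ solve $\mathcal Ae=se$, $e(0)=1$, $e'(0)=q$. The \emph{characteristic function} of the closed loop is the entire function
\begin{align}\label{chi}
\chi(s):=\det\begin{pmatrix}sI-A&-B\\-L&e(1,s)-\int_0^1\kappa(y)e(y,s)\dd y\end{pmatrix}.
\end{align}
It vanishes exactly when the undisturbed closed loop has a nonzero complex solution $e^{st}(X_*,u_*)$. We call its zeros, counted with multiplicity, the \emph{closed-loop eigenvalues}.

\begin{rmrk}
Two-way couplings, as in \cite{TangXie}, reduce to \eqref{plant}. Suppose that $C_1(z)X$, with $C_1$ bounded, is added to \eqref{plant-b} and $C_0X$ to \eqref{plant-c}. Let the row $\beta$ solve $\mathcal A\beta+C_1=\beta A$, $\beta(0)=0$, $\beta'(0)=C_0$. Then $(X,u-\beta X)$ solves \eqref{plant} with $c-\beta B$, $f-\beta D$, and $U-\beta(1)X$ in place of $c$, $f$, and $U$.
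\end{rmrk}

\section{Controller Design}\label{design}

A \emph{target} is a triple $(K,\lambda_0,h)\in\CC^{1\times N}\times L^2\times\R$. It stands for the system
\begin{subequations}\label{target}
\begin{align}
\dot X(t)&=(A+BK)X(t)+Bw(0,t)+D(t),\label{target-a}\\
w_t(z,t)&=w_{zz}(z,t)-\lambda_0(z)w(z,t)+\psi(z,t),\label{target-b}\\
w_z(0,t)&=hw(0,t)+d_0(t),\\
w(1,t)&=d_1(t).\label{target-d}
\end{align}
\end{subequations}

\begin{dfntn}
Let $\sigma\in\R$. The target is \emph{$\sigma$-admissible} if $A+BK+\sigma I$ is Hurwitz and the solution of
\begin{align}\label{weight}
-p''+(\re\lambda_0)\,p=\sigma p,\qquad p(0)=1,\quad p'(0)=h,
\end{align}
is positive on $[0,1]$.
\end{dfntn}

The condition on $p$ says that the lowest eigenvalue of $-\partial_z^2+\re\lambda_0$, with the boundary conditions of the target, exceeds $\sigma$. It holds if $\re\lambda_0\ge\sigma$ and $h\ge0$, so the targets of \cite{BZZ} are $0$-admissible.

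Given a target, define $\alpha(z)\in\CC^{1\times N}$, $\varphi(z,\lambda)$, and $\Delta(\lambda)$ by
\begin{align*}
\alpha''&=\alpha(A+\lambda_0I),&\alpha(0)&=K,&\alpha'(0)&=hK,\\
-\varphi''+\lambda_0\varphi&=\lambda\varphi,&\varphi(0)&=1,&\varphi'(0)&=h,&\Delta(\lambda)&:=\varphi(1,\lambda).
\end{align*}
We use the backstepping transformation and the control law
\begin{align}
w&=\mathcal Tu-\alpha X,\qquad(\mathcal Tu)(z):=u(z)-\int_0^zk(z,y)u(y)\dd y,\label{transformation}\\
U&=\int_0^1k(1,y)u(y)\dd y+\alpha(1)X.\label{controller}
\end{align}

\begin{prpstn}\label{kernel}
For every target there is a unique continuous kernel $k$ on $\{0\le y\le z\le1\}$ such that, whenever $sI-A$ is invertible,
\begin{align}\label{modes}
\mathcal Te(\cdot,s)-\alpha(sI-A)^{-1}B=\big(1-K(sI-A)^{-1}B\big)\varphi(\cdot,-s).
\end{align}
It satisfies $k(1,\cdot)\in H^1$ and
\begin{align}\label{diagonal}
k(z,z)=q-h-\frac12\int_0^z(b+\lambda_0)\dd y .
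\end{align}
The operator $\mathcal T$ is an isomorphism of each of $L^2$, $H^1$, $H^2$, and $C[0,1]$. The transformation \eqref{transformation} maps the complex solutions of \eqref{plant}, \eqref{controller} one-to-one onto those of \eqref{target}, with
\[
\psi:=\mathcal Tf+k(\cdot,0)d_0-\alpha D .
\]
\end{prpstn}

\begin{proof}
See Appendix~\ref{appA}.
\end{proof}

We call $(k(1,\cdot),\alpha(1))$ the \emph{backstepping gain} of the target. Since $k(1,\cdot)\in H^1$, the regularity assumed in \eqref{feedback} is necessary for a gain to be of this kind. To recognize backstepping gains, we first locate the zeros of $\chi$.

\begin{lmm}\label{zeros}
For every gain $(\kappa,L)\in H^1\times\CC^{1\times N}$, the function $\chi$ has order at most $1/2$, and $\chi(s)\sim s^N\cosh\sqrt s$ as $|s|\to\infty$ in $\re s\ge0$. If the gain is real and any $N$ zeros of $\chi$ are deleted, the others can be listed as $-\mu_0,-\mu_1,\dots$ so that
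\begin{align}\label{asymptotics}
\begin{gathered}
(\mu_n)\text{ is real and strictly increasing from some index on,}\\
\big(\mu_n-(n+\tfrac12)^2\pi^2-\varsigma\big)_{n\ge0}\in\ell^2\quad\text{for some }\varsigma\in\R.
\end{gathered}
\end{align}
\end{lmm}

\begin{proof}
By Lemma~\ref{transmutation}, $e(z,s)=\cosh(\sqrt s z)+\int_0^zP(z,y)\cosh(\sqrt sy)\dd y$, and the function
\[
\gamma(y):=P(1,y)-\kappa(y)-\int_y^1\kappa(z)P(z,y)\dd z
\]
belongs to $H^1$. For $s=-\omega^2$ large, a Schur complement and an integration by parts give
\begin{align}\label{expansion}
\frac{\chi(s)}{\det(sI-A)}=\cos\omega+\gamma(1)\frac{\sin\omega}{\omega}-\frac1\omega\int_0^1\gamma'(y)\sin(\omega y)\dd y+O(|\omega|^{-2}).
\end{align}
This proves the first assertion.

The right-hand side is $\cos\omega+O(e^{|\im\omega|}/|\omega|)$. By Rouch\'e's theorem, $\chi$ has $N+n$ zeros in $|s|<n^2\pi^2$ for all large $n$. Hence it has exactly one zero $-\omega_n^2$ with $n\pi<|\omega_n|<(n+1)\pi$. This zero is simple, and it is real if the gain is real. From \eqref{expansion} we get $\omega_n=(n+\frac12)\pi+O(1/n)$. The integral in \eqref{expansion} at $\omega_n$ then differs by $O(1/n)$ from a Fourier coefficient of $\gamma'$, so these integrals form an $\ell^2$ sequence. Substituting again gives \eqref{asymptotics} with $\varsigma=2\gamma(1)$.
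\end{proof}

\begin{prpstn}\label{criterion}
A gain $(\kappa,L)\in H^1\times\CC^{1\times N}$ is the backstepping gain of $(K,\lambda_0,h)$ if and only if $\chi(s)$ and $\det(sI-A-BK)\Delta(-s)$ have the same zeros with the same multiplicities. If the zeros of the latter function are symmetric under conjugation, with multiplicities, then the backstepping gain is real.
\end{prpstn}

\begin{proof}
Evaluate \eqref{modes} at $z=1$ and multiply by $\det(sI-A)$. This shows that $\det(sI-A-BK)\Delta(-s)$ is the characteristic function of the backstepping gain. By Lemma~\ref{zeros} and Hadamard's theorem, a characteristic function is determined by its zeros.

It remains to show that it determines the gain. If two gains have the same $\chi$, their difference $(\hat\kappa,\hat L)$ satisfies
\[
\int_0^1\hat\kappa(y)e(y,s)\dd y=-\hat L(sI-A)^{-1}B .
\]
The left-hand side is entire and the right-hand side tends to zero at infinity, so both vanish. Controllability gives $\hat L=0$. The functions $\cosh(\sqrt s\,\cdot)$ span a dense subspace of $L^2$, and by Lemma~\ref{transmutation} so do the functions $e(\cdot,s)$. Hence $\hat\kappa=0$.

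For the last assertion, apply this uniqueness to the gain and its complex conjugate.
\end{proof}

\section{Well-posedness Analysis}\label{wp}

\begin{prpstn}\label{wellposed}
For every target and all initial data $(X_0,u_0)\in\CC^N\times H^1$ that satisfy the Dirichlet condition at $t=0$, the system \eqref{plant}, \eqref{controller} has a unique solution. It is real if the gain, the data, and the disturbances are real.
\end{prpstn}

\begin{proof}
By Proposition~\ref{kernel}, it suffices to treat \eqref{target}. The function $w+(z^2-z)d_0-z^2d_1$ satisfies homogeneous boundary conditions and \eqref{target-b} with another source in $L^2(Q_T)$. Under these boundary conditions, $\partial_z^2$ is self-adjoint and bounded above, and its form domain $\{v\in H^1:v(1)=0\}$ contains the initial value. Multiplication by $\lambda_0$ is bounded from $H^1$ to $L^2$. Maximal $L^2$-regularity and a contraction argument on intervals of fixed length therefore give a unique global solution $w$, and then \eqref{target-a} gives $X$. The last assertion follows from uniqueness.
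\end{proof}

Proposition~\ref{criterion} and Theorem~\ref{inverse} below show that every feedback \eqref{feedback} has the form \eqref{controller}. Thus Proposition~\ref{wellposed} applies to all of them.

\section{Construction of the Target System}\label{construction}

The following theorem is the core of the paper.

\begin{thrm}\label{inverse}
Let $(\mu_n)_{n\ge0}\subset\CC$ satisfy \eqref{asymptotics}, repetitions being allowed, and let $\sigma<\min_n\re\mu_n$. Then there are $\lambda_0\in L^2$ and $h\in\R$ such that the zeros of $\Delta$, with multiplicities, are the numbers $\mu_n$, and the solution of \eqref{weight} is positive on $[0,1]$.
\end{thrm}

We use the following classical fact; see \cite{KC}, with $z$ replaced by $1-z$.
\begin{quote}
\textbf{(SA)} Every real, strictly increasing sequence satisfying \eqref{asymptotics} is the spectrum of $-y''+Vy=\lambda y$, $y'(0)=hy(0)$, $y(1)=0$, for some real $V\in L^2$ and $h\in\R$.
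\end{quote}
Starting from (SA), we remove finitely many eigenvalues, which makes the potential singular at $z=0$. We then insert the required ones, one at a time, until the singularity disappears.

For $l\in\{1,3,5,\dots\}$, a \emph{potential of index $l$} is a function $V$ with $V-l(l+1)z^{-2}\in L^2$. Its \emph{regular solution} $\varphi(\cdot,\lambda)$ is the solution of
\begin{align}\label{SL}
-y''+Vy=\lambda y
\end{align}
with $z^{-l-1}\varphi\to1$ as $z\to0$. We say that $V$ \emph{lies above $\sigma$} if $-p''+(\re V)p=\sigma p$ has a solution that is positive on $(0,1]$.

A \emph{potential of index $-1$} is a function $V\in L^2$ together with a number $h\in\R$. In this case both $\varphi$ and $p$ are required to have the Cauchy data $(1,h)$ at $z=0$. For every index we put $\Delta_V(\lambda):=\varphi(1,\lambda)$.

Let $\E:=\{E\in H^2:E'(0)=0\}$. This space is closed under multiplication, and
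\begin{align}\label{algebra}
|E'(z)|\le\|E\|_{H^2}\,z^{1/2},\qquad|E(z)-E(0)|\le\|E\|_{H^2}\,z^{3/2}\qquad(E\in\E).
\end{align}
The next two lemmas are versions of known facts \cite{AHM,GT,KST}. They are proved in Appendix~\ref{appB}.

\begin{lmm}\label{bessel}
\begin{enumerate}
\item[(i)] If $E\in\E$ and $j\ne-1$ is an integer, then $z^jE$ has a primitive in $z^{j+1}\E$. For $j\ge0$, this also holds with $H^2$ in place of $\E$.
\item[(ii)] If $V$ has index $l\ge1$, then $\lambda\mapsto z^{-l-1}\varphi(\cdot,\lambda)$ is entire with values in $\E$. Every solution of \eqref{SL} that is not a multiple of $\varphi$ equals $z^{-l}E$ with $E\in\E$ and $E(0)\neq0$.
\end{enumerate}
\end{lmm}

\begin{lmm}\label{commutation}
Let $\Lambda$ be a constant matrix and $\varepsilon\in\CC$. Suppose that, on an interval, a column $\Theta(z)$ and an invertible matrix $M(z)=M(z)^\top$ satisfy
\[
\Theta''=(V-\Lambda)\Theta,\qquad M'=-\varepsilon\Theta\Theta^\top,\qquad\Lambda M-M\Lambda^\top=\varepsilon\big(\Theta'\Theta^\top-\Theta(\Theta')^\top\big).
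\]
Put $\widetilde V:=V-2(\log\det M)''$ and $\Psi:=\varepsilon M^{-1}\Theta$. Then $\Psi''=(\widetilde V-\Lambda^\top)\Psi$. If $y$ solves \eqref{SL} and $\lambda-\Lambda$ is invertible, then $\Omega:=(\lambda-\Lambda)^{-1}(\Theta y'-\Theta'y)$ satisfies $\Omega'=-\Theta y$, and $\widetilde y:=y-\Psi^\top\Omega$ solves \eqref{SL} with $\widetilde V$ in place of $V$.
\end{lmm}

\begin{prpstn}[Removal]\label{removal}
Let $V$ be a real potential of index $l\ge-1$, and let $\nu$ be a real zero of $\Delta_V$. Then there is a real potential $\widetilde V$ of index $l+2$ such that $\Delta_{\widetilde V}(\lambda)$ is a nonzero constant multiple of $\Delta_V(\lambda)/(\lambda-\nu)$.
\end{prpstn}

\begin{proof}
Apply Lemma~\ref{commutation} with $\Lambda=\nu$, $\varepsilon=-1$, $\Theta=\varphi(\cdot,\nu)$, and $M=\int_0^z\Theta^2$. By Lemma~\ref{bessel}, $z^{-2l-3}M$ belongs to $H^2$, and it is positive on $[0,1]$. Since $l(l+1)+2(2l+3)=(l+2)(l+3)$, the potential $\widetilde V$ has index $l+2$.

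For $y=\varphi(\cdot,\lambda)$ with $\lambda\ne\nu$, we have $\widetilde y=y-\Theta M^{-1}\int_0^z\Theta y$, so $\widetilde y(1)=\Delta_V(\lambda)$. Near $z=0$,
\[
\Big(\frac y\Theta\Big)'=\frac{\nu-\lambda}{\Theta^2}\int_0^z\Theta y\sim\frac{(\nu-\lambda)z}{2l+3},\qquad\text{whence}\qquad\widetilde y\sim\frac{(\nu-\lambda)z^{l+3}}{(2l+3)(2l+5)}.
\]
Thus $\widetilde y/(\lambda-\nu)$ is a fixed nonzero multiple of the regular solution for $\widetilde V$.
\end{proof}

\begin{prpstn}[Insertion]\label{insertion}
Let $V$ have index $l\ge1$ and lie above $\sigma$, and let $\re\mu>\sigma>\widetilde\sigma$. Let $r\ge0$ be the order of vanishing of $\Delta_V$ at $\mu$, and assume $r+1<4l-2$. Then there is a potential $\widetilde V$ of index $l-2$, lying above $\widetilde\sigma$, such that $\Delta_{\widetilde V}(\lambda)$ is a nonzero constant multiple of $(\lambda-\mu)\Delta_V(\lambda)$.
\end{prpstn}

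\begin{proof}
Note that $l=1$ forces $r=0$. The proof has five steps.

\textbf{Step 1: Root functions.} Let $\eta(\cdot,\lambda)$ solve \eqref{SL} with $\eta(1)=0$ and $\eta'(1)=-1$. Let $\eta_0,\dots,\eta_r$ be its Taylor coefficients at $\lambda=\mu$. Then $\Theta:=(\eta_0,\dots,\eta_r)^\top$ satisfies $\Theta(1)=0$ and $\Theta''=(V-\Lambda)\Theta$, where $\Lambda$ has $\mu$ on the diagonal and ones just below it.

Choose $z_1$ with $\varphi(z_1,\mu)\ne0$. For $\lambda$ near $\mu$, let $\theta(\cdot,\lambda)$ be the solution of \eqref{SL} with $\theta(z_1)=0$ and $\theta\varphi'-\theta'\varphi=2l+1$. Then
\[
\eta=\frac{\Delta_V(\lambda)}{2l+1}\,\theta+m(\lambda)\varphi
\]
with $m$ analytic. From now on write $\theta:=\theta(\cdot,\mu)$. By Lemma~\ref{bessel}, there is $a\ne0$ such that
\begin{align}\label{roots}
\eta_j\in z^{l+1}\E\ \ (j<r),\qquad\eta_r\in a\theta+z^{l+1}\E,\qquad z^l\theta\in\E,\qquad(z^l\theta)(0)=1 .
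\end{align}
If $r=0$, we replace $\theta$ by $\eta_0/a$, which preserves \eqref{roots}. Let $J\in z^{1-2l}\E$ be a primitive of $-\theta^2$. Then $z^{2l-1}J\to1/(2l-1)$ as $z\to0$.

Put $G(z):=\int_z^1\Theta\Theta^\top$, with indices $0,\dots,r$. By \eqref{roots} and Lemma~\ref{bessel},
\begin{align}\label{gram}
G_{rr}\in a^2J+\E,\qquad G_{ij}\in\E\ \text{ if }(i,j)\ne(r,r),\qquad G_{ij}\in G_{ij}(0)+z^{2l+3}\E\ \text{ if }i,j<r .
\end{align}
With entries of negative index set to zero, we have
\begin{align}\label{green}
\eta_i\eta_j'-\eta_i'\eta_j=G_{i,j-1}-G_{i-1,j},
\end{align}
since both sides vanish at $z=1$ and have the same derivative.

Suppose that $r\ge1$, so that $\eta_0=m(\mu)\varphi$ and $m(\mu)\neq0$. As $z\to0$, the left-hand side of \eqref{green} tends to zero if $i,j<r$, and to $g_0:=-(2l+1)a\,m(\mu)\ne0$ if $(i,j)=(0,r)$. Consequently,
\begin{align}\label{hankel}
G_{ij}(0)=0\ \text{ if }i+j<r-1,\qquad G_{ij}(0)=g_0\ \text{ if }i+j=r-1 .
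\end{align}

\textbf{Step 2: The layer profile and the matching point.} By \eqref{algebra}, $\theta$ and $J$ do not vanish for small $z$, their arguments are $O(z^{3/2})$, and $\theta'/\theta=-l/z+O(z^{1/2})$. For small $z$ and every $\Gamma>0$, it follows that
\begin{align}\label{denominator}
|\Gamma+J|\ge\max\{\Gamma,|J|\},\qquad|\arg(\Gamma+J)|\le|\arg J| .
\end{align}
By the scalar case of Lemma~\ref{commutation}, the function $\xi:=\theta/(\Gamma+J)$ solves $-\xi''+V_\Gamma\xi=\mu\xi$ for small $z$, where $V_\Gamma:=V-2(\log(\Gamma+J))''$. We have
\[
\frac{\xi'}{\xi}=\frac{\theta'}{\theta}+\frac{\theta^2}{\Gamma+J}.
\]
The last term has modulus $O(1/z)$ and argument $O(z^{3/2})$. Therefore
\begin{align}\label{phase}
|\xi'/\xi|\le C/z,\qquad|\im(\xi'/\xi)|\le Cz^{1/2},
\end{align}
with $C$ \emph{independent of $\Gamma$}. Put $\beta_\Gamma:=\re(\xi'/\xi)$. For every sufficiently small $z_0$ and all $\Gamma>0$,
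\begin{align}\label{riccati}
\beta_\Gamma'+\beta_\Gamma^2=\re V_\Gamma-\re\mu+\big(\im(\xi'/\xi)\big)^2\le\re V_\Gamma-\sigma\quad\text{on }(0,z_0].
\end{align}

Let $p>0$ solve $-p''+(\re V)p=\sigma p$ on $(0,1]$. The function $p\,(1+\int_z^1p^{-2})$ is an independent positive solution. By Lemma~\ref{bessel}, we may thus assume that $z^lp$ has a positive limit at zero. Then
\[
\big(|\theta|'p-|\theta|p'\big)'=-|\theta|\,p\,\Big(\re\mu-\sigma-\big(\im(\theta'/\theta)\big)^2\Big)\le-C^{-1}z^{-2l}
\]
near zero, so $|\theta|'p-|\theta|p'\to+\infty$ as $z\to0$. We fix $z_0$ so small that \eqref{denominator}--\eqref{riccati} hold on $(0,z_0]$ and
\begin{align}\label{jump}
\re(\theta'/\theta)(z_0)>(p'/p)(z_0).
\end{align}

\textbf{Step 3: The new potential.} Let $\Pi:=(\delta_{i+j,r})_{i,j=0}^r$ and, for small $\varepsilon\in\CC\setminus\{0\}$, define
\[
M:=\Pi+\varepsilon G,\qquad\tau:=\det M/\det\Pi,\qquad\widetilde V:=V-2(\log\tau)''.
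\]
By \eqref{green} and the identity $\Lambda\Pi=\Pi\Lambda^\top$, Lemma~\ref{commutation} applies wherever $\tau\ne0$.

The determinant $\tau$ is affine in $G_{rr}$, with coefficient $\pm\varepsilon M_0$, where $M_0:=\det(M_{ij})_{i,j<r}$ and $M_0:=1$ if $r=0$. By \eqref{hankel}, $M_0(0)=\pm(\varepsilon g_0)^r$ when $r\geq1$. By \eqref{gram}, $M_0-M_0(0)$ is a polynomial in $\varepsilon$ with coefficients in $z^{2l+3}\E$. Since $z^{2l+3}J\in\E$, we obtain
\begin{align}\label{tau}
\tau=1+\varepsilon R_\varepsilon+c_0\varepsilon^{r+1}J,
\end{align}
where $c_0\ne0$ and $R_\varepsilon$ is a polynomial in $\varepsilon$ with coefficients in $\E$. If $r=0$, then $R_\varepsilon$ is constant in $z$.

The holomorphic function $\varepsilon\mapsto c_0\varepsilon^{r+1}/(1+\varepsilon R_\varepsilon(0))$ vanishes at zero and is open. We may therefore let $\varepsilon\to0$ along a sequence on which
\[
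\Gamma:=\frac{1+\varepsilon R_\varepsilon(0)}{c_0\varepsilon^{r+1}}
\]
is real and tends to $+\infty$. Then \eqref{tau} reads
\[
\tau=c_0\varepsilon^{r+1}(\Gamma+J)Z,\qquad Z:=1+\frac{\Gamma\rho}{\Gamma+J},
\]
where $\rho\in\E$, $\rho(0)=0$, $\|\rho\|_{H^2}\le C|\varepsilon|$, and $\rho=0$ if $r=0$. On $(0,z_0]$, \eqref{denominator} gives
\[
\frac{\Gamma}{|\Gamma+J|}\le\min\{1,C\Gamma z^{2l-1}\}\le C\Gamma^{1/(4l-2)}z^{1/2}.
\]
Together with \eqref{algebra}, this yields
\begin{align}\label{Z}
|Z-1|\le C|\varepsilon|,\qquad\frac{|Z'|}{z}\le C|\varepsilon|^{1-(r+1)/(4l-2)}\to0\qquad\text{on }(0,z_0].
\end{align}
On $[z_0,1]$ we have $\tau\to1$ in $C^2$, so $\widetilde V-V\to0$ uniformly there. Hence, for small $\varepsilon$, the function $z^{2l-1}\tau$ belongs to $H^2$ and has no zero on $[0,1]$. Since $l(l+1)-2(2l-1)=(l-2)(l-1)$, the potential $\widetilde V$ has index $l-2$. If $l=1$, we put $h:=-\Gamma$. In that case $z\theta$ and $zJ$ belong to $\E$ and equal one at zero, so
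\begin{align}\label{robin}
\xi=\frac{z\theta}{zJ+\Gamma z}\in H^2,\qquad\xi(0)=1,\qquad\xi'(0)=h.
\end{align}

\textbf{Step 4: The characteristic function.} Fix a small $\varepsilon$ in the sequence, and apply Lemma~\ref{commutation} to $y=\varphi(\cdot,\lambda)$ with $\lambda\ne\mu$. Since $\Psi(1)=0$, we have $\widetilde y(1)=\Delta_V(\lambda)$. By \eqref{roots} and $\Omega'=-\Theta y$,
\[
\Omega=\frac{(2l+1)a}{\lambda-\mu}\,(0,\dots,0,1)^\top+O(z^2)\qquad(z\to0).
\]
The cofactors of $M$ that omit the last row or the last column are bounded, and the others are $O(z^{1-2l})$. Also, $z^{2l-1}\det M$ has a nonzero limit and $M_0(0)\ne0$. By Cramer's rule, $\Psi=O(z^{l-1})$ and $\Psi_r\sim c_1z^{l-1}$ with $c_1\ne0$. Thus
\[
\widetilde y=-\frac{(2l+1)a}{\lambda-\mu}\,\Psi_r+O(z^{l+1}).
\]
If $l\ge3$, this shows that $(\lambda-\mu)\widetilde y$ is a fixed nonzero multiple of the regular solution for $\widetilde V$. If $l=1$, the same follows from \eqref{robin}, because $\Psi_0$ is then a multiple of $\xi$. This proves the assertion on $\Delta_{\widetilde V}$.

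\textbf{Step 5: The lower bound.} Define
\[
\beta:=\beta_\Gamma-2\re(Z'/Z)\ \text{ on }(0,z_0),\qquad\beta:=p'/p\ \text{ on }(z_0,1].
\]
On $(0,z_0)$ we have $\widetilde V=V_\Gamma-2(Z'/Z)'$. Moreover, $\beta^2-\beta_\Gamma^2\to0$ uniformly there, by \eqref{phase} and \eqref{Z}. Using \eqref{riccati} on $(0,z_0)$ and the uniform convergence $\widetilde V-V\to0$ on $(z_0,1]$, we get, for small $\varepsilon$,
\[
\beta'+\beta^2\le\re\widetilde V-\widetilde\sigma\qquad\text{a.e. on }(0,1).
\]
Since $\beta(z_0-)\to\re(\theta'/\theta)(z_0)$, inequality \eqref{jump} shows that $\beta$ jumps downward at $z_0$. Hence $\bar p:=\exp\int_{z_0}^z\beta$ is a positive weak supersolution.

If $\widetilde p$ is a real solution of $-\widetilde p''+(\re\widetilde V)\widetilde p=\widetilde\sigma\widetilde p$, then $\bar p^2(\widetilde p/\bar p)'$ is nondecreasing on every interval where $\widetilde p>0$. Consequently, a solution with the same Cauchy data as $\bar p$ at an endpoint stays above $\bar p$. For $l\ge3$ we use the endpoint $z=1$. For $l=1$ we use $z=0$, where $\beta(0)=h$ by \eqref{robin}. In both cases $\widetilde V$ lies above $\widetilde\sigma$.
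\end{proof}

\begin{proof}[Proof of Theorem~\ref{inverse}]
Choose $n_0\ge1$ so that the $\mu_n$ with $n\ge n_0$ are real, strictly increasing, and different from $\mu_0,\dots,\mu_{n_0-1}$. Put $m:=2n_0$ and choose
\[
\sigma=\sigma_m<\dots<\sigma_1<\sigma_0<\min_n\re\mu_n .
\]
Take real numbers $\nu_0<\dots<\nu_{m-1}<\mu_m$. By (SA), there is a real potential of index $-1$ whose characteristic function has the simple zeros $\nu_0,\dots,\nu_{m-1},\mu_m,\mu_{m+1},\dots$. Applying Proposition~\ref{removal} $m$ times gives a real potential $V_0$ of index $l=2m-1$ with the zeros $\mu_n$, $n\ge m$.

This potential lies above $\sigma_0$ by the usual oscillation argument. Indeed, $z^{-l-1}\varphi(z,\lambda)$ is continuous on $[0,1]\times\R$. It is positive for very negative $\lambda$, because the Dirichlet form of $-\partial_z^2+V_0$ is bounded below. At the first $\lambda$ for which it has a zero, that zero cannot be interior, since it would be double. Hence this $\lambda$ is a zero of $\Delta_{V_0}$, and $\varphi(\cdot,\sigma_0)>0$ on $(0,1]$.

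For $j=0,\dots,m-1$, apply Proposition~\ref{insertion} to $V_j$, with $(\mu_j,\sigma_j,\sigma_{j+1})$ in place of $(\mu,\sigma,\widetilde\sigma)$, and call the result $V_{j+1}$. The index of $V_j$ is $l=2(m-j)-1$. If $j<n_0$, then $r<n_0$ and $l>2n_0$. If $j\ge n_0$, then $r=0$. In both cases $r+1<4l-2$. The potential $V_m$ has index $-1$ and provides the required $\lambda_0$ and $h$.
\end{proof}

\section{Stability Assessment}\label{stability}

We now state the main result.

\begin{thrm}\label{main}
Consider the plant \eqref{plant} under the assumptions of Section~\ref{problem}, a feedback \eqref{feedback}, and a number $\sigma\ge0$. The following statements are equivalent.
\begin{enumerate}
\item[(i)] The closed loop is ISS in the sup-norm with some rate $\zeta>\sigma$.
\item[(ii)] Every closed-loop eigenvalue has real part less than $-\sigma$.
\item[(iii)] The pair $(\kappa,L)$ is the backstepping gain of a $\sigma$-admissible target $(K,\lambda_0,h)\in\CC^{1\times N}\times L^2\times\R$.
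\end{enumerate}
\end{thrm}

The new implication is the one leading to (iii). The passage from (iii) to (i) uses the following generalized Lyapunov functional. It is a weighted version of those in \cite{BZZ,ZZ}, applied to the modulus of the state as in Kato's inequality.

\begin{prpstn}\label{glf}
Let $\sigma_1,q_0>0$, and suppose that the solution of
\begin{align}\label{weight2}
-p''+(\re\lambda_0)p=\sigma_1p,\qquad p(0)=1,\quad p'(0)=h-q_0,
\end{align}
is positive on $[0,1]$. Let $w$ solve \eqref{target-b}--\eqref{target-d}, and let
\begin{align}\label{level}
H\ge\max\Big\{\frac1{\sigma_1}\sup_{Q_T}\frac{|\psi|}{p},\ \frac1{q_0}\sup_{(0,T)}|d_0|,\ \frac1{p(1)}\sup_{(0,T)}|d_1|\Big\}.
\end{align}
Then the functional
\[
\mathcal V_H(t):=\int_0^1\big(|w(z,t)|-Hp(z)\big)_+^2\dd z
\]
satisfies $\dot{\mathcal V}_H\le-2\sigma_1\mathcal V_H$ almost everywhere on $(0,T)$.
\end{prpstn}

\begin{proof}
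The function $v:=w/p$ satisfies
\[
p^2v_t=(p^2v_z)_z-(\sigma_1+\mathrm i\im\lambda_0)p^2v+p\psi,\qquad v_z(0,t)=q_0v(0,t)+d_0,\qquad|v(1,t)|\le H .
\]
Let $g(v):=(|v|-H)_+v/|v|$, with $g(0):=0$. This map is the gradient of the convex function $\frac12(|v|-H)_+^2$ on $\CC=\R^2$, and it is Lipschitz. Hence $\re\big(v_z\overline{g(v)_z}\big)\ge0$.

Multiply the equation by $\overline{g(v)}$, integrate, and take real parts. The term containing $\im\lambda_0$ disappears, because $v\overline{g(v)}$ is real. The boundary term at $z=1$ vanishes. We obtain
\[
\tfrac12\dot{\mathcal V}_H\le-\big(q_0|v(0,t)|-|d_0|\big)\big(|v(0,t)|-H\big)_+-\int_0^1p^2\Big(\sigma_1|v|-\frac{|\psi|}{p}\Big)(|v|-H)_+\dd z .
\]
By \eqref{level}, the first term is nonpositive and the second is at most $-\sigma_1\mathcal V_H$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{main}]
(i)$\Rightarrow$(ii). If $s$ is an eigenvalue, the real and imaginary parts of $e^{st}(X_*,u_*)$ are undisturbed solutions. Estimate \eqref{iss} gives $\re s\le-\zeta$.

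(ii)$\Rightarrow$(iii). Select any $N$ zeros of $\chi$. By controllability, they are the eigenvalues of $A+BK$ for some $K\in\CC^{1\times N}$. By Lemma~\ref{zeros}, the remaining zeros $-\mu_n$ satisfy \eqref{asymptotics}, and $\min_n\re\mu_n>\sigma$. Theorem~\ref{inverse} provides $\lambda_0$ and $h$ such that $(K,\lambda_0,h)$ is $\sigma$-admissible and $\det(sI-A-BK)\Delta(-s)$ has the same zeros as $\chi$. Proposition~\ref{criterion} gives (iii).

(iii)$\Rightarrow$(i). By continuous dependence, there are $\sigma_1>\sigma$ and $q_0>0$ such that $A+BK+\sigma_1I$ is Hurwitz and the solution $p$ of \eqref{weight2} is positive. Fix $\zeta\in(\sigma,\sigma_1)$ and $T>0$.

The function $e^{\zeta t}w$ satisfies the hypotheses of Proposition~\ref{glf} with the same $p$, with $\lambda_0-\zeta$ and $\sigma_1-\zeta$ in place of $\lambda_0$ and $\sigma_1$, and with the disturbances multiplied by $e^{\zeta t}$. Since $|\psi|\le C\mathcal D_T$ on $Q_T$, we may take
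\[
H:=\|w(\cdot,0)/p\|_\infty+Ce^{\zeta T}\mathcal D_T .
\]
Then $\mathcal V_H(0)=0$, so $\mathcal V_H(T)=0$. This gives
\[
\|w(\cdot,T)\|_\infty\le Ce^{-\zeta T}\|w(\cdot,0)\|_\infty+C\mathcal D_T .
\]
Since $\|e^{(A+BK)t}\|\le Ce^{-\sigma_1t}$, variation of constants in \eqref{target-a} yields
\[
|X(T)|\le Ce^{-\zeta T}\big(|X(0)|+\|w(\cdot,0)\|_\infty\big)+C\mathcal D_T .
\]
The operators $\mathcal T$ and $\mathcal T^{-1}$ are bounded on $C[0,1]$, and \eqref{iss} follows.
\end{proof}

The next result shows that complex targets cannot be dispensed with.

\begin{thrm}\label{real}
Let the equivalent statements of Theorem~\ref{main} hold. The target in {\rm(iii)} can be chosen with real $K$ and $\lambda_0$ if and only if $\chi$ has a real polynomial factor of degree $N$ whose cofactor has only real and simple zeros.

For every plant \eqref{plant}, there is a nonempty open set of gains \eqref{feedback} that give ISS and are not the backstepping gain of any real target.
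\end{thrm}

\begin{proof}
For real $\lambda_0$ and $h$, the zeros of $\Delta$ are real and simple, so the condition is necessary by Proposition~\ref{criterion}. Conversely, the polynomial factor is assigned by a real $K$, and the cofactor is realized by Lemma~\ref{zeros} and (SA). The resulting target is $\sigma$-admissible by Sturm's oscillation theorem.

For the last assertion, let $\mu_0,\dots,\mu_{2N+1}$ be $N+1$ conjugate pairs of nonreal numbers with positive real parts. Put $\mu_n:=(n+\frac12)^2\pi^2$ for $n\ge2N+2$. Apply Theorem~\ref{inverse} with $\sigma=0$, and take a real $K$ with $A+BK$ Hurwitz. By Proposition~\ref{criterion}, the backstepping gain is real, and $\chi$ has $2N+2$ nonreal zeros and no zero in $\re s\ge0$.

By Lemma~\ref{zeros}, $|\chi(s)|\ge C^{-1}(1+|s|)^Ne^{|\re\sqrt s|}$ in that half-plane. A change of size $\delta$ in the gain changes $\chi$ by at most $C\delta(1+|s|)^Ne^{|\re\sqrt s|}$ on $\CC$. For small $\delta$, statement (ii) with $\sigma=0$ thus persists. By Rouch\'e's theorem, more than $N$ zeros remain nonreal, which excludes a real target.
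\end{proof}

Treating the state of a dynamic controller as a part of $X$, we obtain the following special case of Theorem~\ref{main}.

\begin{crllr}\label{dynamic}
Let $N=0$, and close \eqref{plant} by the finite-dimensional real controller
\[
\dot X_c=A_cX_c+B_cu(0,t),\qquad U=L_cX_c,
\]
with $(A_c,B_c)$ controllable. If all closed-loop eigenvalues have real part less than $-\sigma\le0$, then a transformation \eqref{transformation} with $k(1,\cdot)=0$ and $\alpha(1)=L_c$ maps the closed loop onto a $\sigma$-admissible target.
\end{crllr}

\section{An Example}\label{example}

Take $N=0$, $c=F=0$, $q=0$, and $b=5\pi^2/4$. The open-loop eigenvalues are $\pi^2,-\pi^2,-5\pi^2,\dots$. For the gain
\[
\kappa(y)=-5\pi\cos\frac{\pi y}{2}-\frac\pi3\cos\frac{3\pi y}{2},
\]
direct integration in \eqref{chi} gives
\[
\chi(s)=\frac{(s+\pi^2)^2+\pi^4}{s^2-\pi^4}\,\cosh\sqrt{s-b}.
\]
The first two eigenvalues move to $\pi^2(-1\pm\mathrm i)$, and the others are unchanged. No real target produces this feedback. By Theorem~\ref{main}, a $\sigma$-admissible complex target produces it for every $\sigma\in[0,\pi^2)$. Such a target is obtained from the constant potential $-b$, with $h=0$, by removing the eigenvalues $\pm\pi^2$ and inserting $\pi^2(1\pm\mathrm i)$.

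The example also explains the weight $p$. Since $\kappa(1)=0$, identity \eqref{diagonal} forces
\[
2h+\int_0^1\lambda_0\dd z=-\frac{5\pi^2}{4}.
\]
Hence no target for this feedback satisfies the unweighted conditions $h\ge0$ and $\re\lambda_0\ge0$.

\section{Conclusion}\label{conclusion}

For the time-invariant cascade \eqref{plant} and linear feedbacks with $H^1$ gains, backstepping combined with the generalized Lyapunov method is complete once complex targets and a positive weight are admitted. It produces every stabilizing feedback in this class and certifies every decay rate below the true one. With real targets it does not.

Our construction may give badly conditioned transformations, and we make no claim that the constant $C$ in \eqref{iss} is close to optimal. We have not treated gains that are only square integrable, vector-valued PDEs, or time-varying coefficients.

\appendix

\section{Proof of Proposition~\ref{kernel}}\label{appA}

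Let $\mathfrak G$ be the set of operators $(\mathcal Pv)(z)=v(z)+\int_0^zP(z,y)v(y)\dd y$ with $P$ continuous on $\{0\le y\le z\le1\}$ and $\sup_z\|P_y(z,\cdot)\|_{L^2(0,z)}<\infty$. If $R$ is merely continuous and $P$ is such a kernel, then
\[
\partial_y\int_y^zR(z,x)P(x,y)\dd x=-R(z,y)P(y,y)+\int_y^zR(z,x)P_y(x,y)\dd x
\]
is bounded in $L^2(0,z)$, uniformly in $z$. The Neumann series gives a continuous kernel $R$ for $\mathcal P^{-1}$, and $R(z,y)=-P(z,y)-\int_y^zR(z,x)P(x,y)\dd x$. Hence $\mathfrak G$ is a group of isomorphisms of $L^2$ and of $C[0,1]$.

The following lemma adapts the classical transformation operators \cite{Marchenko}.

\begin{lmm}\label{transmutation}
Let $V,g\in L^2$ and $h\in\R$, let $\Phi$ be bounded and measurable, and put
\[
\mathcal Nv:=Vv+g\,v(0)+\int_0^z\Phi(z,y)v(y)\dd y .
\]
There is $\mathcal P\in\mathfrak G$, with $P(z,z)=h+\frac12\int_0^zV$, which is an isomorphism of $H^2$ and satisfies, for $v\in H^2$,
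\begin{align}\label{intertwine}
(\partial_z^2-\mathcal N)\mathcal Pv=\mathcal Pv''+P(\cdot,0)v'(0),\quad(\mathcal Pv)(0)=v(0),\quad(\mathcal Pv)'(0)=v'(0)+hv(0).
\end{align}
In particular, $Y:=\mathcal P\cosh(\sqrt s\,\cdot)$ solves $Y''-\mathcal NY=sY$, $Y(0)=1$, $Y'(0)=h$.
\end{lmm}

\begin{proof}
We look for $P$, even in $y$, on $\{|y|\le z\le1\}$ as the solution of
\begin{align*}
P(z,y)={}&h+\int_0^{z-|y|}g+\frac12\int_0^{(z+y)/2}V+\frac12\int_0^{(z-y)/2}V\\
&+\frac12\int_0^z\int_{\substack{|\rho|<x\\|\rho-y|<z-x}}\Big(V(x)P(x,\rho)+\Phi(x,|\rho|)+\int_{|\rho|}^x\Phi(x,x')P(x',\rho)\dd x'\Big)\dd\rho\dd x .
\end{align*}
The part that is linear in $P$ is bounded by $\int_0^z(|V(x)|+\sup|\Phi|)\max_{|\rho|\le x'\le x}|P(x',\rho)|\dd x$. Successive approximations therefore converge uniformly to a continuous solution. The second line is Lipschitz in $y$ and vanishes for $y=z$. Hence $\mathcal P\in\mathfrak G$, with the stated diagonal values.

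Put $S(z):=\sinh(\sqrt sz)/\sqrt s$. Since $S(z-x)e^{\sqrt s\rho}=\frac12\int_{|y-\rho|<z-x}e^{\sqrt sy}\dd y$, integrating the equation for $P$ against $\frac12e^{\sqrt sy}$ over $(-z,z)$ gives
\[
Y(z)=\cosh(\sqrt sz)+hS(z)+\int_0^zS(z-x)(\mathcal NY)(x)\dd x .
\]
This proves the assertion on $Y$.

The relations \eqref{intertwine} are equivalent to
\[
(\mathcal Pv)(z)=v(0)(1+hz)+v'(0)z+\int_0^z(z-x)\big(\mathcal Pv''+P(\cdot,0)v'(0)+\mathcal N\mathcal Pv\big)(x)\dd x .
\]
We have proved this for $v=\cosh(\sqrt s\,\cdot)$. Expanding in $s$ gives it for even polynomials, and density gives it for all $v\in\E$. For a general $v\in H^2$, apply it to $v_n\in\E$ with $v_n(0)=v(0)$ and $v_n''=v''+nv'(0)\mathbf 1_{(0,1/n)}$, and let $n\to\infty$. In particular, $\mathcal P$ is bounded on $H^2$.

Finally, given $u\in H^2$, define $v$ by
\[
v(0)=u(0),\qquad v'(0)=u'(0)-hu(0),\qquad v''=\mathcal P^{-1}\big(u''-\mathcal Nu-P(\cdot,0)v'(0)\big).
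\]
By \eqref{intertwine}, $\mathcal Pv$ and $u$ solve the same Volterra initial value problem. Hence $\mathcal Pv=u$, and $\mathcal P$ is an isomorphism of $H^2$.
\end{proof}

Let $\mathcal P_1$ correspond to $(V,g,\Phi,h)=(-b,-c,-F,q)$ and $\mathcal P_2$ to $(\lambda_0,-\alpha B,0,h)$. Put $\mathcal T:=\mathcal P_2\mathcal P_1^{-1}\in\mathfrak G$. Then $k(1,\cdot)\in H^1$, and $k(z,z)=P_1(z,z)-P_2(z,z)$ gives \eqref{diagonal}. The operator $\mathcal T$ is an isomorphism of $C[0,1]$, $L^2$, and $H^2$, and of $H^1$ by interpolation.

The function $Y=\mathcal Te(\cdot,s)$ solves $Y''=(s+\lambda_0)Y-\alpha B$ with $Y(0)=1$ and $Y'(0)=h$. So does
\[
\alpha(sI-A)^{-1}B+\big(1-K(sI-A)^{-1}B\big)\varphi(\cdot,-s).
\]
This proves \eqref{modes}. The kernel is unique because the functions $e(\cdot,s)$ span a dense subspace of $L^2$.

Comparing the kernels of $\mathcal T\mathcal P_1$ and $\mathcal P_2$ at $y=0$ gives $\mathcal TP_1(\cdot,0)-P_2(\cdot,0)=k(\cdot,0)$. For $u\in H^2$ and $\delta:=u'(0)-qu(0)$, \eqref{intertwine} therefore yields
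\begin{gather*}
\mathcal T\mathcal Au=(\mathcal Tu)''-\lambda_0\mathcal Tu+\alpha Bu(0)+k(\cdot,0)\delta,\\
(\mathcal Tu)(0)=u(0),\qquad(\mathcal Tu)'(0)=hu(0)+\delta .
\end{gather*}
Together with the equation for $\alpha$, these identities show that $(X,u)$ solves \eqref{plant}, \eqref{controller} if and only if $(X,\mathcal Tu-\alpha X)$ solves \eqref{target}. \qed

\section{Proofs of Lemmas~\ref{bessel} and~\ref{commutation}}\label{appB}

\begin{proof}[Proof of Lemma~\ref{bessel}]
(i) For $j\ge0$, use
\[
z^{-j-1}\int_0^zy^jE(y)\dd y=\int_0^1x^jE(xz)\dd x
\]
and Minkowski's inequality. For $j=-n-1$ with $n\ge1$, define $E_1$ by $E_1(0)=E(0)$, $E_1'(0)=0$, and
\[
E_1''=-E'/z\quad(n=1),\qquad E_1''=nz^{n-2}\int_z^1y^{1-n}E''(y)\dd y\quad(n\ge2).
\]
By Hardy's inequalities, $E_1\in\E$, and $zE_1''\to0$ as $z\to0$. The function $nE_1-zE_1'-nE$ has zero second derivative and zero Cauchy data at $z=0$, so it vanishes. Thus $-z^{-n}E_1/n$ is a primitive of $z^{-n-1}E$.

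(ii) Write $V=l(l+1)z^{-2}+v$. The function $E=z^{-l-1}\varphi$ is the solution of the Volterra equation
\[
E(z)=1+\frac1{2l+1}\int_0^zy\Big(1-\frac{y^{2l+1}}{z^{2l+1}}\Big)(v(y)-\lambda)E(y)\dd y,
\]
so it is entire in $\lambda$ with values in $C[0,1]$. Moreover,
\[
E'=z^{-2l-2}\int_0^zy^{2l+2}(v-\lambda)E\dd y,\qquad E''=(v-\lambda)E-2(l+1)E'/z .
\]
By Hardy's inequality, $E$ is entire with values in $\E$. Near zero, an independent solution is $\varphi$ times a primitive of $\varphi^{-2}$. By (i), applied on a short interval, it has the stated form. Adding a multiple of $\varphi$ preserves this form.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{commutation}]
Put $g:=\Theta^\top\Psi=-(\log\det M)'$, so that $\widetilde V=V+2g'$. Differentiation gives
\begin{gather*}
\Psi'=\varepsilon M^{-1}\Theta'+g\Psi,\qquad g'=2\Psi^\top\Theta'+g^2,\\
\Psi''=V\Psi-\varepsilon M^{-1}\Lambda\Theta+(\Psi^\top\Theta'+g')\Psi+g\Psi' .
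\end{gather*}
The hypothesis on $\Lambda M-M\Lambda^\top$ gives
\[
\varepsilon M^{-1}\Lambda\Theta=\Lambda^\top\Psi+g(\Psi'-g\Psi)-(\Psi^\top\Theta')\Psi .
\]
Hence $\Psi''=(V+2g'-\Lambda^\top)\Psi$.

Next, $(\Theta y'-\Theta'y)'=-(\lambda-\Lambda)\Theta y$, so $\Omega'=-\Theta y$. It follows that
\begin{align*}
\widetilde y''&=y''-(\Psi'')^\top\Omega+(\Theta^\top\Psi'+g')y+gy',\\
(\Psi'')^\top\Omega&=(\widetilde V-\lambda)\Psi^\top\Omega+gy'-(\Psi^\top\Theta')y .
\end{align*}
Combining the two identities gives $\widetilde y''=(\widetilde V-\lambda)\widetilde y$.
\end{proof}

\end{document}
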